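\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\ndom}{\ntrianglerighteq}
\newcommand{\obj}{\operatorname{obj}}

\title{Indivisible Participatory Budgeting under Unknown Needs\\ and Incomplete Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ballot in participatory budgeting (PB) rarely determines how an agent compares two sets of projects. The need-based and cost-worthy rules of Sreedurga and Narahari supply the missing information through parameters chosen by the planner. We determine how much fairness can be guaranteed without this information. An outcome is $\beta$-stable if, whichever of the agents' possible preferences are the true ones, no group can make all its members better off with less than a $1/\beta$ fraction of its share of the budget.

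The first part of the paper treats arbitrary incomplete monotone preferences and arbitrary project costs. We measure the incompleteness of a preference by its \emph{breadth}, which is at most one for complete preferences. If every agent has breadth at most $h$, the best factor that can be guaranteed is $\Theta(h^2)$ for a single outcome and $(1+o(1))h$ for a lottery. The upper bounds are existence results and do not depend on the numbers of agents and projects.

The second part gives deterministic polynomial-time algorithms whose worst-case factors have optimal order. Let $k$ be the size of a largest feasible set. For weak rankings with unknown personal needs, the factor is $\Theta(\log k)$. For unknown worth vectors, with $q\le k$ distinct costs and satisfaction measured by the number or the cost of approved projects, it is $\Theta(q\log(1+k/q))$.
\end{abstract}

\section{Introduction}

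In indivisible participatory budgeting (PB), a community chooses which projects to fund from a limited budget, and each project is funded in full or not at all. A central standard of fairness is the \emph{core} \cite{fain}: no group of agents should be able to take its proportional share of the budget and buy something that all its members prefer to the outcome.

Much is known about the core when preferences over sets of projects are given. Building on the stable lotteries of Cheng et al.\ \cite{cheng}, Jiang, Munagala, and Wang \cite{jmw} showed that a $32$-approximation exists for all complete monotone preferences. Song and Nguyen \cite{songnguyen} improved the constant to $6.24$. Recent preprints establish the exact core for approval-based committee elections \cite{becker} and the core up to one project for additive utilities \cite{skowron}. In all these results, the outcome is tailored to the agents' preferences over sets. A ranking of the projects determines only a small part of such a preference.

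\medskip
\noindent{\bf PB with Unknown Parameters}. Sreedurga and Narahari \cite{source} proposed rules for weak rankings that supply the missing information through parameters. Their \emph{need-based rules} fix an amount $\lambda$ and judge an outcome by how far down her ranking an agent must go before $\lambda$ has been spent. Their \emph{cost-worthy rules} fix a worth vector, which says how expensive a project of each rank may be and still be approved. They introduce needs in order to capture fairness, and they leave the choice of the parameters as an open problem.

There may be no right choice, since agents can have different needs and their rankings do not reveal them. We therefore ask for one outcome that is fair for \emph{every} value of the parameters. An agent with an unknown parameter has, from the planner's point of view, an incomplete preference over sets. This leads to a general question: for which incomplete preferences does an approximate core exist, and with what factor?

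The closest earlier result is due to Ebadian et al.\ \cite{ebadian}. For a divisible budget without funding caps, they obtain an optimal $\Theta(\log m)$-approximation of the core, simultaneously for all linear utilities consistent with rankings of $m$ alternatives. Song, Nguyen, and Lin \cite{fewgood} let voters compare a single outsider with their $t$-th best committee member, which amounts to unit costs and a known common need. Aziz and Lee \cite{azizlee} and Brill and Peters \cite{brillpeters} study proportionality for groups that agree on highly ranked projects, and Halpern et al.\ \cite{halpern} study representation with incomplete approval votes. We are not aware of an earlier core guarantee for general incomplete preferences, or for unknown needs with arbitrary costs.

\medskip
\noindent{\bf Contributions and Outline}. Table~\ref{tab:results} collects the results. Section~\ref{sec:general} answers the general question. The \emph{breadth} of an agent is the largest number of sets of projects such that she might prefer each of them to the union of the others. If all agents have monotone preferences of breadth at most $h$, an $O(h^2)$-stable outcome exists. The case $h=1$ is the theorem of \cite{jmw}, with a weaker constant. The square is necessary, even for additive utilities and unit costs, although a lottery achieves $(1+o(1))h$. Randomization, which gains only a constant factor for complete preferences, thus gains a factor of order $h$. We also deduce that a class of preferences closed under packaging projects admits a constant factor if and only if its breadth is bounded.

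Section~\ref{sec:algo} turns to the preferences of \cite{source}. For these we avoid the quadratic loss, by a deterministic polynomial-time algorithm that solves a zero-sum game on payments. The matching lower bounds hold even if all agents share the same unknown parameter. Section~\ref{sec:axioms} examines the axioms considered in \cite{source}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Information about the agents & Optimal factor & Upper bound & Theorems\\
\midrule
Breadth at most $h$ (lottery) & $(1+o(1))h$ & existence & \ref{thm:lottery}\\
Breadth at most $h$ & $\Theta(h^2)$ & existence & \ref{thm:upper}, \ref{thm:square}\\
Weak ranking, unknown need & $\Theta(\log k)$ & polynomial time & \ref{thm:needs}, \ref{thm:tree}\\
Unknown worth vector, $q$ distinct costs & $\Theta(q\log(1+k/q))$ & polynomial time & \ref{thm:lists}, \ref{thm:tree}\\
Partial order of width $q$, additive utility & $\Theta(q\log(1+k/q))$ & polynomial time & \ref{thm:lists}, \ref{thm:tree}\\
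\bottomrule
\end{tabular}
\caption{Worst-case stability factors for monotone preferences. Here $k$ is the size of a largest feasible set and $q\le k$. In the fourth row, satisfaction is the number or the cost of the funded approved projects.}
\label{tab:results}
\end{table}

\section{Preliminaries and Notations}\label{sec:prelim}

There is a set $N$ of $n$ agents, a set $A$ of $m$ projects with positive integer costs $c(a)$, and a positive integer budget $L$. For a function $w$ on $A$, we write $w(S)=\sum_{a\in S}w(a)$. A set $S\subseteq A$ is \emph{feasible} if $c(S)\le L$, and $k$ is the size of a largest feasible set. A \emph{prefix} of an order is a possibly empty initial segment of it. Logarithms are to base two.

For each agent $i$, the planner knows a nonempty set $\U_i$ of possible utility functions $u:2^A\to\mathbb R$. Each is \emph{monotone}, meaning that $u(S)\le u(S')$ whenever $S\subseteq S'$. We say that $W$ \emph{dominates} $T$ for $i$, and write $W\dom_i T$, if $u(W)\ge u(T)$ for all $u\in\U_i$. This relation is transitive, and every set dominates its subsets. Conversely, every relation $\dom$ with these two properties arises in this way: take the indicator functions of the families $\{S:S\dom T\}$. Let
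\[
\obj(W,T)=|\{i\in N: W\ndom_i T\}|
\]
be the number of agents who might object to $W$ in favor of $T$.

\begin{definition}[Stability]
A feasible set $W$ is \emph{$\beta$-stable} if
\[
\obj(W,T)\le \beta\,\frac{n\,c(T)}{L}\qquad\text{for every }T\subseteq A.
\]
A lottery over feasible sets is $\beta$-stable if, for every $T$, this inequality holds in expectation.
\end{definition}

Equivalently, whichever utilities $u_i\in\U_i$ are the true ones, there are no group $N'$ and set $T$ with $c(T)<|N'|L/(\beta n)$ such that $u_i(T)>u_i(W)$ for all $i\in N'$. The approximation concerns only the budget of the group. An arbitrarily small gain in utility counts as an improvement.

The factor $k+1$ requires no information. At most $k$ projects cost $L/(k+1)$ or less, and funding all of them is $(k+1)$-stable.

We recall the preferences of \cite{source}. Agent $i$ reports a weak ranking with indifference classes $E^i_1\succ_i E^i_2\succ_i\cdots$. The rank of $a\in E^i_j$ is $r_i(a)=j$, and $E^i_{[j]}=E^i_1\cup\dots\cup E^i_j$.
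\begin{itemize}
\item For a \emph{need} $\lambda\in(0,L]$, let $t_i(\lambda,S)$ be the least $j$ with $c(S\cap E^i_{[j]})\ge\lambda$, or $m+1$ if there is none. The rule $D_\lambda$ minimizes $\sum_i t_i(\lambda,S)$ over feasible sets. An agent with an \emph{unknown need} has $\U_i=\{-t_i(\lambda,\cdot):0<\lambda\le L\}$.
\item A \emph{layer} turns the ranking into an approval set $A_i$. The utility is then $f(A_i\cap S)$, where $f$ is cardinality, cost, or the indicator of being nonempty. The \emph{greedy-truncation layer} approves whole classes for as long as they fit in a given amount, and then those projects of the next class that individually fit in the remainder. The \emph{cost-worthy layer} takes a nonincreasing \emph{worth vector} $\alpha\in\{0,\dots,L\}^m$ and approves $a$ if $c(a)\le\alpha(r_i(a))$. For an agent with an \emph{unknown worth vector}, $\U_i$ contains the resulting utility for every $\alpha$.
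\end{itemize}

Minimizing total disutility does not give a good factor, even when the need is known.

\begin{example}
Take unit costs, $L=k$, $\lambda=1$, and $2k$ agents. Half of the agents rank $a$ first and $b_1$ second. The $j$-th of the others ranks $b_j$ first, followed in strict order by $k$ further projects of her own. Every agent puts all remaining projects in a last class. The set $\{b_1,\dots,b_k\}$ has disutility $3k$. A feasible set containing $a$ has disutility at least $k+(k-1)+(k+2)=3k+1$. So $D_1$ omits $a$, and its outcomes are not $\beta$-stable for any $\beta<k/2$.
\end{example}

\section{Arbitrary Incomplete Preferences}\label{sec:general}

\subsection{Breadth}

\begin{definition}[Breadth]
Sets $T_1,\dots,T_r\subseteq A$ are \emph{independent} for agent $i$ if $\bigcup_{l\ne j}T_l\ndom_i T_j$ for every $j$. The \emph{breadth} of $i$ is the largest number of independent sets.
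\end{definition}

The name is borrowed from lattice theory, and the definition is also analogous to the star number in learning theory \cite{hanneke}. Breadth at most one means exactly that $\dom_i$ is complete. We call $u\in\U_i$ a \emph{witness} for $T_j$ if $u(T_j)>u(\bigcup_{l\ne j}T_l)$.

Given $T_1,\dots,T_r$, let $Q_j=T_j\setminus\bigcup_{l\ne j}T_l$ and $Q=\bigcup_j Q_j$. The sets $Q_j$ are disjoint. For a nonnegative additive function $u$, cancelling the common projects gives
\begin{equation}\label{eq:private}
u(T_j)>u\Big(\bigcup_{l\ne j}T_l\Big)\quad\Longrightarrow\quad u(Q_j)>u(Q\setminus Q_j).
\end{equation}

\begin{proposition}\label{prop:breadth}
The breadth of agent $i$ is at most each of the following:
\begin{enumerate}
\item $|\U_i|$;
\item the dimension of the linear span of $\U_i$, if all its members are additive;
\item $\lceil\gamma\rceil$, if all members of $\U_i$ are additive and lie between $v$ and $\gamma v$ for a fixed nonnegative additive $v$ and some $\gamma\ge1$;
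\item $1+\log L$, if she has a weak ranking and an unknown need.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $T_1,\dots,T_r$ be independent, with witnesses $u_1,\dots,u_r$.

(1) We have $u_j(T_j)>u_j(T_l)$ for all $l\ne j$, so the witnesses are distinct.

(2) By \eqref{eq:private}, the matrix $(u_j(Q_l))_{j,l}$ is strictly diagonally dominant and hence nonsingular. So the witnesses are linearly independent.

(3) For the $j$ minimizing $v(Q_j)$, \eqref{eq:private} gives $\gamma v(Q_j)>(r-1)v(Q_j)$. Hence $r-1<\gamma$.

(4) For each $j$, there are a need $\lambda_j\le L$ and a union $P_j$ of top classes with
$c(T_j\cap P_j)\ge\lambda_j>c(P_j\cap\bigcup_{l\ne j}T_l)$.
Renumber so that $P_1\subseteq\dots\subseteq P_r$, and put $e_j=c(Q_j\cap P_j)$. Applying \eqref{eq:private} to $c(\cdot\cap P_j)$ gives $e_j>\sum_{l<j}e_l$, so $e_j\ge2^{j-1}$. Thus $2^{r-1}-1\le\sum_{l<r}e_l<\lambda_r\le L$, and $2^{r-1}\le L$.
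\end{proof}

\subsection{Stable Lotteries}

From now on, $h$ is a positive integer. We use the minimax approach of \cite{cheng,jmw}. In place of completeness, we use a leave-one-out count of the kind familiar from geometric sampling \cite{gartner}.

\begin{theorem}\label{thm:lottery}
If every agent has breadth at most $h$, there is a $(\sqrt h+1)^2$-stable lottery. This holds for every real budget $L>0$. For every $\beta<h$, some unit-cost instance with breadths at most $h$ has no $\beta$-stable lottery.
\end{theorem}
\begin{proof}
Put $\beta_0=(\sqrt h+1)^2$. The stability inequality is automatic unless $T$ belongs to $\mathcal T=\{T:0<c(T)\le L/\beta_0\}$, which we may assume to be nonempty. Consider the finite zero-sum game in which the minimizer chooses a feasible $X$, the maximizer chooses $T\in\mathcal T$, and the payoff is $\obj(X,T)-\beta_0nc(T)/L$. We show that its value is at most zero.

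Take any mixed strategy of the maximizer and rescale it to weights $z_T\ge0$ with $\sum_T z_Tc(T)=hL/\beta_0$. By the minimax theorem, it suffices to find a random feasible $X$ such that
\begin{equation}\label{eq:reply}
\sum_T z_T\Pr[X\ndom_i T]\le h\qquad\text{for every agent }i.
\end{equation}

Let $\theta=1+1/\sqrt h$ and $c_j=\theta^{-j}L/\beta_0$ for $j\ge0$. Class $j$ consists of the sets with $c_{j+1}<c(T)\le c_j$, and $Z_j$ is its total weight. From each class with $Z_j>0$, draw $\lceil Z_j\rceil$ samples with probabilities $z_T/Z_j$. All draws are independent. Let $X$ be the union of the samples. It is always feasible, because
\[
c(X)\le\sum_{j\ge0}(Z_j+1)c_j\le\frac{L}{\beta_0}\Big(\theta h+\frac{\theta}{\theta-1}\Big)=\frac L{\beta_0}\big(h+2\sqrt h+1\big)=L.
\]

Fix an agent $i$. Call a sample \emph{essential} if the union of all other samples does not dominate it. The essential samples are independent for $i$, so there are at most $h$ of them. Let $X^-$ be the union of all samples except the first one of class $j$, and let $T$ be a fresh sample from that class. Then
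\[
\Pr[X\ndom_i T]\le\Pr[X^-\ndom_i T]
=\frac{\E[\text{number of essential samples in class }j]}{\lceil Z_j\rceil},
\]
since $T$ can take the place of the omitted sample and the samples of a class are exchangeable. Multiplying by $Z_j$ and summing over $j$ proves \eqref{eq:reply}.

For the lower bound, take $h$ disjoint categories of $M>k$ unit-cost projects, budget $k$, and one agent for each strict order of the projects. An agent has $h$ possible utilities, one for each category. Under that utility she cares only about her best funded project in the category, and having none is worst. Her breadth is at most $h$ by Proposition~\ref{prop:breadth}.

Under any lottery, some category has a number $x$ of funded projects with $\E x\le k/h$. Let $a$ be uniformly random in this category. If $a$ is not funded, a $1/(x+1)$ fraction of the agents rank it above the $x$ funded ones. By Jensen's inequality, the expected fraction of objectors in favor of $\{a\}$ is at least $(1-k/M)/(k/h+1)$. So $\beta$-stability requires $\beta\ge(1-k/M)\,k/(k/h+1)$. For $M=k^2$ and $k\to\infty$, this tends to $h$.
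\end{proof}

\subsection{Stable Outcomes}

We build a single outcome in rounds, following the iterated rounding of Jiang et al.\ \cite{jmw}. The next lemma states the scheme in a form that also serves Section~\ref{sec:algo}.

\begin{lemma}\label{lem:rounds}
Let $G$ be a finite set. Each member of $G$ has a relation ``$T$ beats $W$'' that remains true when $W$ is replaced by a subset. Let $\kappa>0$. Suppose that for every nonempty $G'\subseteq G$ and every $\rho>0$ there are $W'\subseteq A$ and $R\subseteq G'$ such that
\begin{enumerate}[label=(\alph*)]
\item every $T$ beats $W'$ for at most $\rho\,c(T)$ members of $G'\setminus R$, and
\item $\rho\,c(W')+2\kappa|R|\le\kappa|G'|$.
\end{enumerate}
Then for every $B>0$ there is a set $W$ with $c(W)\le B$ such that every $T$ beats $W$ for at most $2\kappa|G|c(T)/B$ members of $G$.
\end{lemma}
\begin{proof}
Start with $G_0=G$. While $G_t\ne\emptyset$, apply the hypothesis to $G_t$ and $\rho_t=2^{-t}\kappa|G|/B$, and call the resulting sets $W_t$ and $G_{t+1}$. By (b), $|G_{t+1}|\le|G_t|/2$, so the process stops. Also by (b),
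\[
c(W_t)\le\frac B{|G|}\big(2^t|G_t|-2^{t+1}|G_{t+1}|\big).
\]
These bounds telescope, so $W=\bigcup_tW_t$ costs at most $B$. If $T$ beats $W$ for a member of $G_t\setminus G_{t+1}$, it also beats $W_t$ for that member. By (a), the total number of such members is at most $\sum_t\rho_tc(T)\le2\kappa|G|c(T)/B$.
\end{proof}

With complete preferences, one draw from a stable lottery is likely to be at least as good as a constant fraction of the lottery. With incomplete preferences, two draws may almost always be incomparable. We apply the breadth a second time, now to the draws themselves.

\begin{theorem}\label{thm:upper}
If every agent has breadth at most $h$, there is a $\beta$-stable outcome with
\[
\beta=64h(\sqrt h+1)^2\le256h^2.
\]
\end{theorem}
\begin{proof}
Let $\beta_0=(\sqrt h+1)^2$. We apply Lemma~\ref{lem:rounds} with $G=N$, $B=L$, and $\kappa=32h\beta_0$, where $T$ beats $W$ for $i$ if $W\ndom_iT$.

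Fix $G'$ and $\rho$. Apply Theorem~\ref{thm:lottery} to the agents in $G'$ with budget $2\beta_0|G'|/\rho$. It gives a lottery $\Delta$ over sets of at most this cost such that
\begin{equation}\label{eq:delta}
\sum_{i\in G'}\Pr_{X\sim\Delta}[X\ndom_iT]\le\tfrac12\rho\,c(T)\qquad\text{for every }T.
\end{equation}
Let $W'$ be the union of $8h-1$ independent draws from $\Delta$. Then $\rho\,c(W')\le\kappa|G'|/2$. Define
\[
R=\Big\{i\in G':\Pr_{X\sim\Delta}[W'\ndom_iX]>\tfrac12\Big\}.
\]

Among $8h$ draws, those that are not dominated for $i$ by the union of the others are independent for $i$, so there are at most $h$ of them. By symmetry, $W'\ndom_iX$ has probability at most $1/8$ over the choice of both $W'$ and $X$. Markov's inequality gives $\Pr[i\in R]\le1/4$. Fix a realization of $W'$ with $|R|\le|G'|/4$. It satisfies (b).

For (a), let $i\in G'\setminus R$ and $W'\ndom_iT$. By transitivity, every $X$ with $W'\dom_iX$ has $X\ndom_iT$. So $i$ contributes at least $1/2$ to the left side of \eqref{eq:delta}, and there are at most $\rho\,c(T)$ such agents.
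\end{proof}

The proof pays for the breadth twice, and the next theorem shows that this cannot be avoided.

\begin{theorem}\label{thm:square}
For every $h\ge5$, there is a unit-cost instance with one agent of breadth at most $h$, all of whose possible utilities are additive, that has no $\beta$-stable outcome for $\beta<\lfloor(h+1)/3\rfloor^2-1$.
\end{theorem}
\begin{proof}
Let $\ell=\lfloor(h+1)/3\rfloor\ge2$ and $L=\ell^2-1$. Erd\H{o}s \cite{erdos} showed that for every $L$ there is a finite tournament with the following property: for every set $W$ of at most $L$ vertices, some vertex $a\notin W$ has an arc $a\to b$ to every $b\in W$. Let the projects be the vertices of such a tournament. For each project $a$, the agent has a possible additive utility
\[
u_a(b)=\begin{cases}\ell^2&\text{if }b=a,\\ \ell&\text{if }b\to a,\\ 1&\text{if }a\to b.\end{cases}
\]
Given a feasible $W$, choose $a$ as above. Then $u_a(W)=|W|<\ell^2=u_a(\{a\})$. So $\obj(W,\{a\})=1$, and $\beta$-stability requires $\beta\ge L$.

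It remains to bound the breadth. Let $T_1,\dots,T_r$ be independent, with witnesses $u_{a_1},\dots,u_{a_r}$. By \eqref{eq:private},
\begin{equation}\label{eq:witness}
u_{a_j}(Q_j)>u_{a_j}(Q\setminus Q_j)\qquad\text{for every }j.
\end{equation}
Call $j$ \emph{small} if $|Q_j|\le|Q|/(\ell+1)$. At most $\ell$ indices are not small. For a small $j$, we have $|Q\setminus Q_j|\ge\ell|Q_j|$. Every project has utility at least $1$, and every project other than $a_j$ has utility at most $\ell$. Hence \eqref{eq:witness} forces $a_j\in Q_j$. In particular, the vertices $a_j$ with small $j$ are distinct.

Let $\delta_j$ be the in-degree of $a_j$ in the subtournament on these vertices. Then
\[
\ell|Q_j|+\ell^2-\ell\ \ge\ u_{a_j}(Q_j)\ >\ u_{a_j}(Q\setminus Q_j)\ \ge\ \ell|Q_j|+(\ell-1)\delta_j,
\]
so $\delta_j\le\ell-1$. A tournament on $p$ vertices has average in-degree $(p-1)/2$. There are therefore at most $2\ell-1$ small indices, and $r\le3\ell-1\le h$.
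\end{proof}

Copying the agent gives the same bound for every $n$.

We can now say which kinds of information suffice for a constant factor. A \emph{domain} is a class of sets $\U$ of monotone utility functions, each on its own finite set of projects. It is \emph{closed under packaging} if, for every $\U$ in it and all sets $T_1,\dots,T_r$ of its projects, it also contains
$\{J\mapsto u(\bigcup_{j\in J}T_j):u\in\U\}$
on the projects $1,\dots,r$. In other words, any set of projects may be put forward as a single project.

\begin{corollary}
Let a domain be closed under packaging. There is a constant $\beta$ such that every instance with agents from the domain has a $\beta$-stable outcome if and only if the breadths in the domain are bounded.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:upper}. For the other, package $r\ge2$ independent sets as unit-cost projects, and take one agent and budget $r-1$. A feasible set omits some project $j$ and does not dominate $\{j\}$. Hence $\beta\ge r-1$.
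\end{proof}

\section{Unknown Needs and Unknown Layers}\label{sec:algo}

For unknown needs, Proposition~\ref{prop:breadth} and Theorem~\ref{thm:upper} give the factor $O(\log^2L)$ but no efficient algorithm. We now obtain the optimal order in polynomial time.

\subsection{An Algorithm for Claims}

It is not enough to protect an agent for the needs $1,2,4,\dots$, because a group may copy most of the outcome and add a little. We classify a deviation instead by how much it \emph{adds}.

\begin{definition}[Claim]
A \emph{claim} $g$ consists of a strict order $>_g$ on $A$ and nonnegative rational weights $w_g(a)$. A set $T$ \emph{beats} $W$ for $g$ if some prefix $P$ of $>_g$ satisfies
\[
w_g\big(P\cap(T\setminus W)\big)\ge1\qquad\text{and}\qquad w_g\big(P\cap(W\setminus T)\big)<2.
\]
\end{definition}

Both inequalities remain true when $W$ is replaced by a subset, as Lemma~\ref{lem:rounds} requires. As in earlier work on the core \cite{fain,munagala,songnguyen}, we certify stability by personalized prices. We obtain the prices from a bilinear game modeled on maximal lotteries \cite{fishburn}, so that linear programming suffices.

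\begin{lemma}\label{lem:claims}
Given a list $G$ of claims and a rational $B>0$, one can compute in deterministic polynomial time a set $W$ with $c(W)\le B$ such that every $T$ beats $W$ for at most $160|G|c(T)/B$ claims.
\end{lemma}
\begin{proof}
We compute the sets $W'$ and $R$ of Lemma~\ref{lem:rounds} for $\kappa=80$. This suffices, since that lemma uses $O(\log|G|)$ rounds with rational values $\rho_t$ of polynomial size. Fix $G'$ and $\rho$, and write $\tilde c=\rho c$ and $v_{ga}=\min\{1,w_g(a)\}$. Below, $g$ ranges over $G'$.

\smallskip
\emph{Step 1: the game.} Append a dummy element $\bot$ to the end of every order. Let $\Pi$ be the polytope of pairs $\xi=(x,y)$, with $x\in[0,1]^A$ and $y_{ga}\ge0$ for $a\in A\cup\{\bot\}$, such that
\[
y_{ga}\le v_{ga}x_a\ \ \text{and}\ \ \sum_gy_{ga}\le\tilde c(a)x_a\quad(a\in A),
\qquad\qquad\sum_{a\in A\cup\{\bot\}}y_{ga}=20.
\]
Here $y_{ga}$ is the payment of claim $g$ for $a$. The polytope contains the point $\xi^0$ with $x=0$ and all payments on $\bot$. Put $Y_g(a)=\sum_{b>_ga}y_{gb}+y_{ga}/2$. For a second point $\xi'=(x',y')$, define
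\[
F(\xi',\xi)=\sum_g\sum_{a\in A\cup\{\bot\}}y'_{ga}\big(10-Y_g(a)\big)+5\sum_{a\in A}\tilde c(a)(x_a-x'_a).
\]
The function $F$ is affine in each argument. Since $\sum_ay_{ga}Y_g(a)=20^2/2$, we have $F(\xi,\xi)=0$ on $\Pi$. By the minimax theorem, some $\xi\in\Pi$ satisfies
\begin{equation}\label{eq:equilibrium}
F(\xi',\xi)\le0\qquad\text{for all }\xi'\in\Pi.
\end{equation}
Dualizing the inner problem of $\min_\xi\max_{\xi'}F(\xi',\xi)$ gives a linear program of polynomial size that finds such a point. Fix this $\xi$. Taking $\xi'=\xi^0$ and using $Y_g(\bot)\le20$ gives
\begin{equation}\label{eq:fraccost}
\sum_a\tilde c(a)x_a\le40|G'|.
\end{equation}

\emph{Step 2: projects that are not fully funded.} Let $H_g=\{a\in A:Y_g(a)<10\}$. This is a prefix of $>_g$. We show that
\begin{equation}\label{eq:outside}
\sum_{g:\,a\in H_g}v_{ga}\le\tilde c(a)\qquad\text{whenever }x_a<1.
\end{equation}
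Suppose this fails for $a$. For the claims with $a\in H_g$, choose $\eta_g\in[0,v_{ga}]$ with sum $\tilde c(a)$, and let $z_g$ be the last element of $>_g$ on which $g$ makes a positive payment. The payments of $g$ up to and including $a$ total less than $10.5$, so $z_g$ comes after $a$. The payments before $z_g$ total at least $Y_g(a)$, and $Y_g(z_g)$ is the average of this total and $20$. Hence
\[
Y_g(z_g)-Y_g(a)\ge\frac{20-Y_g(a)}2>5.
\]
Obtain $\xi'$ from $\xi$ by raising $x_a$ by $\varepsilon$ and moving an amount $\varepsilon\eta_g$ of each such claim's payment from $z_g$ to $a$. For small $\varepsilon>0$, we have $\xi'\in\Pi$ and
\[
F(\xi',\xi)=\varepsilon\Big(\sum_{g:\,a\in H_g}\eta_g\big(Y_g(z_g)-Y_g(a)\big)-5\tilde c(a)\Big)>0.
\]
This contradicts \eqref{eq:equilibrium}.

\smallskip
\emph{Step 3: rounding.} Let $p_{ga}=y_{ga}/x_a$ if $x_a>0$, and $p_{ga}=0$ otherwise. Then $p_{ga}\le v_{ga}\le1$ and $\sum_gp_{ga}\le\tilde c(a)$. Include each project $a$ in $W'$ independently with probability $x_a$, and put
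\[
Z_g=\sum_{a\in W'\cap H_g}p_{ga},\qquad R=\{g:H_g\ne A\text{ and }Z_g<3\}.
\]
The mean of $Z_g$ is $\mu_g=\sum_{a\in H_g}y_{ga}$, and its variance is at most $\mu_g$. If $H_g\ne A$, the first project $a$ outside $H_g$ has $Y_g(a)\ge10$ and $y_{ga}\le1$. Then $\mu_g\ge9$, and so $\mu_g/(\mu_g-3)^2\le1/4$. Consider
\[
\Psi=\tilde c(W')+160\sum_{g:\,H_g\ne A}\frac{(Z_g-\mu_g)^2}{(\mu_g-3)^2}.
\]
We always have $\Psi\ge\tilde c(W')+160|R|$, and \eqref{eq:fraccost} gives $\E\Psi\le80|G'|$. Since $\Psi$ is a quadratic polynomial in independent indicators, the method of conditional expectations finds a realization with $\Psi\le80|G'|$ in polynomial time. It contains every project with $x_a=1$ and satisfies condition (b).

\smallskip
\emph{Step 4: prices.} Define
\[
\pi_g(a)=\begin{cases}p_{ga}&\text{if }a\in W',\\ v_{ga}&\text{if }a\in H_g\setminus W',\\ 0&\text{otherwise.}\end{cases}
\]
By Step 3 and \eqref{eq:outside}, $\sum_g\pi_g(a)\le\tilde c(a)$ for every project $a$. Suppose that $T$ beats $W'$ for some $g\notin R$, through the prefix $P$. If $P\subseteq H_g$, then
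\[
\pi_g(T)\ge\sum_{a\in P\cap(T\setminus W')}\min\{1,w_g(a)\}\ge1.
\]
Otherwise $H_g\subsetneq P$. Then $H_g\ne A$, so $Z_g\ge3$, and
\[
\pi_g(T)\ge Z_g-w_g\big(P\cap(W'\setminus T)\big)>1.
\]
The number of such claims is therefore at most $\sum_g\pi_g(T)\le\tilde c(T)$. This is condition (a).
\end{proof}

We use claims through the following observation. Let $w$ be a nonnegative weight function, and let $P$ be a prefix of some order with $w(T\cap P)>w(W\cap P)$. Then
\begin{equation}\label{eq:scale}
e:=w\big(P\cap(T\setminus W)\big)>w\big(P\cap(W\setminus T)\big).
\end{equation}
If $2^j\le e<2^{j+1}$, it follows that $T$ beats $W$ for the claim with this order and weights $w/2^j$.

\subsection{Unknown Needs}

Refine the weak ranking of agent $i$ to a strict order $>_i$ by putting cheaper projects first within each class and breaking the remaining ties arbitrarily. Call a utility function \emph{rank-based} if it is a nondecreasing function of the numbers $c(S\cap P)$ and $|S\cap P|$, where $P$ ranges over the prefixes of $>_i$.

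The utility $-t_i(\lambda,\cdot)$ is rank-based for every $\lambda$. So are the greedy-truncation utilities, for every truncation amount and all three choices of $f$, because the approval set is a prefix of $>_i$. So is every nonnegative additive utility whose values $u(a)$, or whose values for money $u(a)/c(a)$, are nonincreasing along $>_i$, because it is a nonnegative combination of the numbers above.

\begin{theorem}\label{thm:needs}
For weak rankings and arbitrary costs, one can compute in deterministic polynomial time an outcome that is $640(2+\log(k+1))$-stable when each $\U_i$ consists of all rank-based utilities. In particular, this holds for unknown needs, which may differ between agents.
\end{theorem}
\begin{proof}
The number $k$ is found by sorting the costs. Let $\delta=L/(2k+2)$, and let $W_0$ consist of the projects of cost at most $\delta$. There are at most $k$ of them, since any $k+1$ would form a feasible set. Hence $c(W_0)\le L/2$.

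Let $J=\lfloor\log(2k+2)\rfloor+1$. For each agent $i$ and each $j\in\{0,\dots,J-1\}$, create two claims with order $>_i$. The first has weights $c(a)/(2^j\delta)$, and the second has all weights equal to $2^{-j}$. Let $W_1$ be the output of Lemma~\ref{lem:claims} for these $2Jn$ claims and $B=L/2$. The set $W=W_0\cup W_1$ is feasible.

The stability inequality is automatic if $c(T)>L$. So let $T$ be feasible and $W\ndom_iT$. Some prefix $P$ of $>_i$ then has $c(T\cap P)>c(W\cap P)$ or $|T\cap P|>|W\cap P|$. Apply \eqref{eq:scale} with $w=c/\delta$ in the first case and $w\equiv1$ in the second. In the first case $1\le e\le2k+2$, because projects outside $W$ cost more than $\delta$. In the second case $1\le e\le k$. Thus $T$ beats $W$, and hence $W_1$, for one of the claims of $i$. It follows that
\[
\obj(W,T)\le\frac{160\cdot2Jn\cdot c(T)}{L/2}=640J\,\frac{n\,c(T)}L.\qedhere
\]
\end{proof}

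\subsection{Unknown Worth Vectors}

A cost-worthy layer can skip an expensive project and approve a cheaper one below it. Its possible approval sets are therefore not nested, and the factor is larger. The same proof covers ballots that are partial orders. The \emph{width} of a partial order is the size of its largest antichain.

\begin{theorem}\label{thm:lists}
Let $1\le q\le k$. A $320\,q\log(1+k/q)$-stable outcome can be computed in deterministic polynomial time in each of the following settings.
\begin{enumerate}
\item There are at most $q$ distinct costs. Each agent has a weak ranking and an unknown worth vector, with any of the three choices of $f$.
\item Costs are arbitrary. Each agent reports a partial order of width at most $q$ on the projects, and $\U_i$ consists of all nonnegative additive utilities that weakly respect it.
\end{enumerate}
\end{theorem}
\begin{proof}
For each agent $i$, we partition $A$ into $q$ ordered lists $C_{i1},\dots,C_{iq}$, some possibly empty. In setting 1, a list contains the projects of one cost, ordered by $>_i$. Since worth vectors are nonincreasing, the approved projects of each list form a prefix of it. In setting 2, we use Dilworth's theorem: a partial order of width at most $q$ can be partitioned into $q$ chains, and bipartite matching finds such a partition \cite{fulkerson}. In both settings, every possible utility is a nondecreasing function of the numbers $|S\cap P|$, where $P$ ranges over the prefixes of the lists.

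Let $K_{is}$ be the largest number of projects of $C_{is}$ with total cost at most $L/q$. Taking the $K_{is}$ cheapest projects from every list gives a feasible set, so $\sum_sK_{is}\le k$. For each $j\ge0$ with $2^j\le K_{is}$, create a claim whose order begins with the list $C_{is}$ and whose weights are $2^{-j}$ on that list and zero elsewhere. By concavity of the logarithm, the number of claims of agent $i$ is at most
\[
\sum_{s=1}^q\big(1+\log(1+K_{is})\big)\le q+q\log(1+k/q)\le2q\log(1+k/q).
\]

Let $W$ be the output of Lemma~\ref{lem:claims} with $B=L$. The stated factor is at least $q$, so only sets $T$ with $c(T)\le L/q$ need to be checked. If $W\ndom_iT$, then $|T\cap P|>|W\cap P|$ for a prefix $P$ of some list $C_{is}$. The number $e$ in \eqref{eq:scale} lies between $1$ and $K_{is}$, so $T$ beats $W$ for a claim of $i$. The bound follows from Lemma~\ref{lem:claims}.
\end{proof}

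\subsection{Lower Bounds}

One construction matches both theorems. For $q=1$, it is an indivisible counterpart of the logarithmic lower bound of Ebadian et al.\ \cite{ebadian}.

\begin{theorem}\label{thm:tree}
Let $1\le q\le k$ and $\beta<\frac q8\log(1+k/q)$. There is an instance with $q$ distinct costs, whose largest feasible set has size $k$, that has no $\beta$-stable outcome for unknown worth vectors when $f$ is cardinality or cost. The same holds for additive utilities and partial orders of width $q$. For $q=1$ and $k\ge8$, it also holds for unknown needs. The objecting agents can be taken to share one worth vector or one need.
\end{theorem}
\begin{proof}
Let $d$ be the least nonnegative integer with $k/q<2^{d-1}(d+2)$. Then $d\ge1$ and
\begin{equation}\label{eq:depth}
k/q\ge2^{d-2}(d+1),\qquad 1+k/q\le4^d.
\end{equation}
The agents are the $n=2^d$ leaves of a complete binary tree. Leaves have level $0$ and the root has level $d$. For each $s\in\{1,\dots,q\}$ and each node $v$ of level $j$, create a set $T_{s,v}$ of $2^j$ projects, each of cost $kq+s$. Let $L=k(kq+q)$. There are more than $k$ projects, and a set is feasible exactly when it has at most $k$ of them.

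An agent's indifference classes are as follows. First come the sets $T_{q,v}$ for the nodes $v$ on the path from her leaf to the root, in this order. Then come the sets $T_{q-1,v}$ along the same path, and so on down to $s=1$. All other projects form the last class.

Let $W$ be feasible. Choose $s$ such that $W$ has at most $k/q$ projects of cost $kq+s$, and give node $v$ the weight $|W\cap T_{s,v}|$. Let $\sigma(v)$ be the total weight of the subtree rooted at $v$, and let $\tau(v)$ be the largest weight of a path from $v$ down to a leaf.

We claim that some node $v$, of level $j$ say, has $\tau(v)<2^j$. Suppose not. We show by induction that $\sigma(v)-\tau(v)\ge j2^{j-1}$ at every node of level $j$. This is clear at the leaves. If $v$ has children $v_1,v_2$ with $\tau(v_1)\ge\tau(v_2)$, then
\begin{align*}
\sigma(v)-\tau(v)&=\big(\sigma(v_1)-\tau(v_1)\big)+\big(\sigma(v_2)-\tau(v_2)\big)+\tau(v_2)\\
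&\ge2(j-1)2^{j-2}+2^{j-1}=j2^{j-1}.
\end{align*}
At the root, this gives total weight at least $d2^{d-1}+2^d>k/q$, a contradiction.

Take a node $v$ as in the claim. Let the worth vector equal $kq+s$ up to rank $(q-s)(d+1)+j+1$, and zero afterwards. Each agent then approves exactly the projects of cost $kq+s$ at levels $0,\dots,j$ of her path. Each of the $2^j$ agents below $v$ approves all $2^j$ projects of $T_{s,v}$ and fewer than $2^j$ projects of $W$. So she strictly prefers $T_{s,v}$, by both cardinality and cost. Since $c(T_{s,v})\le2^jL/k$, $\beta$-stability and \eqref{eq:depth} require
\[
\beta\ge\frac kn\ge\frac{q(d+1)}4\ge\frac q8\log(1+k/q).
\]

For partial orders, let agent $i$ compare only projects of equal cost, according to $>_i$. This order has width $q$, and the cardinality utility just used weakly respects it.

Finally, let $q=1$ and $k\ge8$. Then $d\ge3$, so $2^d\le k$ by \eqref{eq:depth}. Thus $\lambda=c(T_{1,v})\le L$ is an admissible need. Every agent $i$ below $v$ has $t_i(\lambda,T_{1,v})=j+1<t_i(\lambda,W)$, and the same bound on $\beta$ follows.
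\end{proof}

\section{Axiomatic Analysis}\label{sec:axioms}

Sreedurga and Narahari \cite{source} show that the rules $D_\lambda$ fail non-crossing monotonicity and limit monotonicity, and that they fail candidate monotonicity for $1<\lambda\le L-1$. Each of these axioms is compatible with stability of optimal order. We use two rules, the first irresolute and the second resolute. Throughout this section, needs are unknown and $\beta_k=640(2+\log(k+1))$.

An irresolute rule is \emph{consistent} if a set that wins for two disjoint electorates also wins for their union. It is \emph{inclusion maximal} if feasible supersets of winning sets win. For strict rankings, candidate monotonicity and non-crossing monotonicity both follow if a winning set keeps winning when one of its projects moves up by one position in a ranking.

\begin{proposition}
The rule that returns all $\beta_k$-stable outcomes always returns at least one. It is anonymous, neutral, consistent, and inclusion maximal. On strict rankings, it satisfies candidate monotonicity and non-crossing monotonicity.
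\end{proposition}
\begin{proof}
An outcome exists by Theorem~\ref{thm:needs}. Stability does not depend on the names of agents or projects. Both sides of its defining inequality add over disjoint electorates, and enlarging $W$ cannot increase $\obj(W,T)$. This gives the first four axioms.

For a strict ranking, $W\dom_iT$ holds exactly when
\[
\min\{L,c(W\cap P)\}\ge\min\{L,c(T\cap P)\}\qquad\text{for every prefix }P.
\]
Suppose that $x\in W$ moves up by one position. The only new prefix is $P\cup\{x\}$, for an old prefix $P$ that does not contain $x$. Passing from $P$ to $P\cup\{x\}$ adds $c(x)$ to the spending of $W$ and at most $c(x)$ to that of $T$. So domination is preserved, and $W$ remains stable.
\end{proof}

Limit monotonicity asks that a funded project stay funded when the budget grows.

\begin{proposition}
There is a deterministic polynomial-time rule whose outcome is $4\beta_k$-stable and whose funded set never loses a project as $L$ increases.
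\end{proposition}
\begin{proof}
Let $W^j$ be the outcome of Theorem~\ref{thm:needs} for budget $2^j$. Given $L$, take the largest $r$ with $2^{r+1}-1\le L$, and fund $W^0\cup\dots\cup W^r$. This set is feasible and grows with $L$. It contains $W^r$, which is $\beta_k$-stable for the budget $2^r>L/4$.
\end{proof}

\section{Conclusion}

A planner who does not know the agents' needs can guarantee a logarithmic approximation of the core for all needs at once, with arbitrary costs and in polynomial time. This order is optimal. An unknown worth vector is more expensive, and the loss grows with the number of distinct costs. For general monotone preferences of breadth at most $h$, the worst-case loss is linear in $h$ for lotteries and quadratic for single outcomes.

We have not optimized the constants for single outcomes, and for small $k$ the trivial factor $k+1$ is better than our bounds. Theorem~\ref{thm:upper} does not give an efficient algorithm, and it would be useful to have one when the possible utilities are additive. It also remains open to characterize the domains on which a single outcome achieves a factor linear in the breadth.

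\end{document}
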